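\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tPhi}{\tilde\Phi}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Risk Ratios for $l_0$ and $l_1$ Penalized Regression\\ with Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson, Lin, Ungar, Foster and Stine (2015) compared $l_0$ and $l_1$ penalized regression through the worst-case ratio of their predictive risks, assuming orthogonal features. We give sharp versions of both of their bounds without that assumption. On every design with $p$ features, if the $l_0$ cutoff satisfies $\gamma_0^2\ge(2+\delta)\log p$, then every convex penalty loses to $l_0$ by a factor of at least $\gamma_0^2-O(\log\gamma_0)$ at some signal. The constant $2$ cannot be lowered. In the other direction, the largest factor by which $l_0$ must lose to the Lasso with cutoff $\gamma_1$ has order $\min\{p,\gamma_1^2+\log p\}$. It is asymptotic to $p\gamma_1^2/(p+\gamma_1^2)$ when $p$ and $\gamma_1^2/\log p$ are large. For orthogonal designs we find expansions of both ratios, which give the two rates conjectured by those authors with their best exponents.
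\end{abstract}

\section{Introduction}

The Lasso \citep{Tib96} and its convex relatives have largely replaced $l_0$ criteria \citep{Aka74,FG94} as tools for selecting features, because the $l_0$ problem is NP-hard \citep{Nat95}. This paper asks how much predictive accuracy the replacement can cost, and how much it can gain, when the features are correlated.

We work in the normal linear model
\[
y=X\beta+\veps,\qquad \veps\sim N(0,I_n),
\]
where the noise variance is known and scaled to one. A \emph{design} is any matrix $X=(x_1,\dots,x_p)$ with columns of unit length. Nothing is assumed about its rank or its correlations. The two estimators are
\begin{align}
\hat\beta_{l_0}(\gamma_0)&\in\arg\min_b\left\{\|y-Xb\|^2+\gamma_0^2\|b\|_0\right\},\label{eq:l0}\\
\hat\beta_{l_1}(\gamma_1)&\in\arg\min_b\left\{\|y-Xb\|^2+2\gamma_1\|b\|_1\right\},\label{eq:l1}
\end{align}
with ties broken in any measurable way. When $X'X=I$, they are hard and soft thresholding at the cutoffs $\gamma_0$ and $\gamma_1$. Accuracy is measured by the predictive risk $R(\beta,\hat\beta)=\E_\beta\|X\hat\beta-X\beta\|^2$, and the estimators are compared through
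\[
\rho_{1/0}(X,\gamma_0)=\inf_{\gamma_1\ge0}\sup_\beta\frac{R(\beta,\hat\beta_{l_1}(\gamma_1))}{R(\beta,\hat\beta_{l_0}(\gamma_0))},
\qquad
\rho_{0/1}(X,\gamma_1)=\inf_{\gamma_0\ge0}\sup_\beta\frac{R(\beta,\hat\beta_{l_0}(\gamma_0))}{R(\beta,\hat\beta_{l_1}(\gamma_1))}.
\]

These ratios come from \citet{J15}. Their two main theorems state that, for orthogonal $X$,
\begin{equation}\label{eq:old}
\rho_{1/0}\ge C_1+\gamma_0\qquad\text{and}\qquad\rho_{0/1}\le1+C_2\gamma_1^{-1}.
\end{equation}
They conjectured that the right sides can be improved to $1+C_3\gamma_0^r$ with $r>1$, and to $1+C_4\gamma_1e^{-C_5\gamma_1}$. They also described the first ratio as growing quadratically. Our results are stated in Section \ref{sec:risk} and proved in Appendix \ref{app}.

\begin{itemize}
\item $\rho_{1/0}\ge\gamma_0^2-O(\log\gamma_0)$ on \emph{every} design once $\gamma_0^2\ge(2+\delta)\log p$. The same bound holds with any convex penalty in place of $l_1$. For $\gamma_0^2\le(2-\delta)\log p$ the ratio can stay bounded (Theorem \ref{thm:low}).
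\item The largest value of $\rho_{0/1}$ over all designs has order $\min\{p,\gamma_1^2+\log p\}$, and we find its leading constant when $\gamma_1^2\gg\log p$. In particular, the constant-factor guarantee in \eqref{eq:old} fails for correlated features (Theorem \ref{thm:up}).
\item For orthogonal designs, $\rho_{1/0}=\gamma_0^2-12\log\gamma_0+1+\log4+o(1)$ and $\rho_{0/1}=1+e^{-(1+o(1))\gamma_1^2/8}$ (Theorem \ref{thm:orth}).
\end{itemize}

Several lower bounds for the Lasso are known. \citet{DHL17} and \citet{ZWJ17} construct particular designs on which it predicts at a slow rate. \citet{vdG18} bounds its error from below by compatibility constants, and \citet{CM22} find barriers for convex penalties under Gaussian designs. The work closest to Theorem \ref{thm:low} is \citet{Bel18}. For any design and any seminorm penalty, he bounds the error from below by a ``noise barrier'' and by a ``large signal bias.'' Like him, and like \citet{J15}, we test the estimator at zero and at very large signals. The new step is to tie both tests to the risk of $l_0$ on the same design, which we do by Gaussian isoperimetry.

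Less is known in the other direction. \citet{HTT17} and \citet{MRD17} show that shrinkage can improve on subset selection when the signal is weak. The oracle inequalities of \citet{FG94} and \citet{BM01} compare $l_0$ with the best subset, but not with the Lasso. Comparisons that hold at every signal are available for linear methods such as ridge and principal component regression \citep{DFKU13,Kim26}. We know of no published work that determines either ratio above.

\section{Risk Ratio Comparison}\label{sec:risk}

\subsection{Convex penalties lose to $l_0$ on every design}

A \emph{convex penalty} is a proper convex function $h:\R^p\to\R\cup\{\infty\}$ for which $\|y-Xb\|^2+h(b)$ has a minimizer $\hat\beta_h$ for every $y$. It may depend on $X$ and $\gamma_0$, but not on $y$. The Lasso, the elastic net, and the fused and grouped Lasso are examples.

\begin{thm}\label{thm:low}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following properties.
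\begin{enumerate}
\item[(a)] If $\gamma_0\ge2$ and $\gamma_0^2\ge(2+\delta)\log p$, then for every design and every convex penalty,
\[
\sup_\beta\frac{R(\beta,\hat\beta_h)}{R(\beta,\hat\beta_{l_0}(\gamma_0))}\ \ge\ \gamma_0^2-C_\delta\log\gamma_0 .
\]
\item[(b)] For every large $p$ there is a design such that $\rho_{1/0}(X,\gamma_0)\le C_\delta$ whenever $\gamma_0^2\le(2-\delta)\log p$.
\end{enumerate}
\end{thm}

The dividing line is therefore the RIC penalty $2\log p$ of \citet{FG94}. Above it, a convex penalty that is strong enough to compete with $l_0$ at $\beta=0$ must shrink some large signal too much. Below it, $l_0$ can overfit, as in the minimal penalty results of \citet{BM07}. Theorem \ref{thm:orth} will show that both terms in (a) are needed.

\subsection{Correlation weakens the protection given by $l_0$}

\begin{thm}\label{thm:up}
For each $\eta\in(0,1)$ there are constants $C_\eta$ and $p_\eta$ such that the following hold for all $\gamma_1>0$.
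\begin{enumerate}
\item[(a)] There is a cutoff $\gamma_0$, depending only on $\eta$, $p$ and $\gamma_1$, such that for every design
\[
\sup_\beta\frac{R(\beta,\hat\beta_{l_0}(\gamma_0))}{R(\beta,\hat\beta_{l_1}(\gamma_1))}\ \le\ (1+\eta)\frac{p\gamma_1^2}{p+\gamma_1^2}+C_\eta\log(ep).
\]
\item[(b)] For $p\ge p_\eta$ there is a nonsingular $p\times p$ design with
\[
\rho_{0/1}(X,\gamma_1)\ \ge\ (1-\eta)\max\left\{\frac{p\gamma_1^2}{p+\gamma_1^2},\ 2\log p\right\}.
\]
\end{enumerate}
\end{thm}

Thus, for large $p$ and uniformly in $\gamma_1>0$,
\[
\sup_X\rho_{0/1}(X,\gamma_1)\asymp\min\{p,\ \gamma_1^2+\log p\}.
\]
In the range $\log p\ll\gamma_1^2\ll p$, the supremum is $(1+o(1))\gamma_1^2$. On a suitable design, then, $l_0$ suffers the same quadratic loss that Theorem \ref{thm:low} assigns to $l_1$.

The main step in (a) is Lemma \ref{lem:sparse}. The Lasso may use many more features than its risk would suggest, so its support is a poor candidate model for $l_0$. We show that the support can be thinned at random until its expected size is at most the \emph{variance} of the Lasso fit. The expected squared error of the thinning is at most four times the degrees of freedom.

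The design in (b) has nearly parallel columns. The Lasso needs a signal of size $\gamma_1$ to admit a first feature, but it admits further features of the same sign almost freely. The $l_0$ criterion charges $\gamma_0^2$ for each one, and it cannot lower this price without losing at $\beta=0$. The very small risk at zero matters here, as it does in Theorem \ref{thm:low}. If an additive constant in the risk is tolerated, Lemmas \ref{lem:oracle} and \ref{lem:sparse} with $\gamma_0^2=64\log(ep)$ reduce the factor to $O(\log(ep))$.

\subsection{Orthogonal designs have the conjectured rates}

\begin{thm}\label{thm:orth}
If $X'X=I$, neither ratio depends on $p$. As the cutoffs tend to infinity,
\begin{align}
\rho_{1/0}(X,\gamma_0)&=\gamma_0^2-12\log\gamma_0+1+\log4+o(1),\label{eq:o1}\\
\rho_{0/1}(X,\gamma_1)&=1+\exp\left\{-\frac{\gamma_1^2}{8}\left(1-(1+o(1))\frac{\log\log\gamma_1}{\log\gamma_1}\right)\right\}.\label{eq:o2}
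\end{align}
\end{thm}

So the first conjectured bound holds for large $\gamma_0$ with $r=2$, and with no larger exponent. The second holds for all $\gamma_1\ge0$ and any $C_5>0$, since for bounded $\gamma_1$ the choice $\gamma_0=0$ gives the ratio $1+O(\gamma_1)$. The upper bound in \eqref{eq:o2} uses the cutoff $\gamma_0=\gamma_1+4\log(\gamma_1)/\gamma_1$, which \citet{J15} chose for their Figure 2. Their argument for the second bound in \eqref{eq:old} changes $\gamma_0$ with the range of $\beta$, and we do not rely on it.

\section{Conclusion}

The two halves of the orthogonal comparison respond differently to correlation. The quadratic worst-case loss of $l_1$ is a consequence of convexity, and it persists on every design above the RIC level. The near dominance of $l_0$ depends on the design. Its excess ratio decays at a Gaussian rate for orthogonal features, while for correlated features the ratio can reach order $\min\{p,\gamma_1^2+\log p\}$ and no more. We have not determined the behavior of $\rho_{1/0}$ over general designs at $\gamma_0^2=2\log p$ exactly, or the leading constant in Theorem \ref{thm:up} when $\gamma_1^2=O(\log p)$.

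\appendix
\section{Risk Ratio Proofs}\label{app}

Write $\mu=X\beta$, and let $R_0(\mu)$ and $R_1(\mu)$ be the risks of \eqref{eq:l0} and \eqref{eq:l1}. Let $P_S$ be the projection onto the span of the columns indexed by $S$. The $l_0$ fit is $P_{\hat S}y$, where $\hat S$ minimizes $\|y-P_Sy\|^2+\gamma_0^2|S|$. Put
\[
L=\log(ep),\qquad g_*=4\sqrt L,\qquad Q=\min_S\left\{\|\mu-P_S\mu\|^2+\gamma_0^2|S|\right\}.
\]
Let $Z$ be standard normal, with density $\phi$ and upper tail $\tPhi$. Let $r_0(b;\gamma)$ and $r_1(b;\gamma)$ be the risks of hard and soft thresholding of $b+Z$ at $\gamma$. With $m_k(t)=\E(Z-t)_+^k$, we have $m_k(t)\sim k!\,\phi(t)t^{-k-1}$ as $t\to\infty$. As $\gamma\to\infty$,
\begin{equation}\label{eq:null}
r_0(0;\gamma)\sim2\gamma\phi(\gamma),\qquad r_1(0;\gamma)=2m_2(\gamma)\sim4\phi(\gamma)\gamma^{-3}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

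\subsection{Bounds for the $l_0$ risk}

For $g\ge1$ define
\[
D_g=\max_S\left\{\|P_S\veps\|-g\sqrt{|S|}\right\},\qquad q(g)=p\,g\,e^{(1-g^2)/2}.
\]
The empty set is allowed, so $D_g\ge0$.

\begin{lemma}\label{lem:tail}
The following hold for any $p$ columns, of any lengths.
\begin{enumerate}
\item[(i)] If $q(g)\le1$, then $\Prob(D_g>0)\le2q(g)$ and $\E D_g^2\le4q(g)$. In particular $\E D_{g_*}^2\le1$, even if one column is added.
\item[(ii)] If $\Prob(D_g>0)\le\tPhi(a)$ with $a\ge0$, then for all $\Delta>0$,
\[
\E\left[D_g^2I_{\{D_g\ge\Delta\}}\right]\le4e^{-a\Delta/2}\,\E D_g^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Chernoff's bound gives $\Prob(\chi_k>x\sqrt k)\le(xe^{(1-x^2)/2})^k$ for $x\ge1$. Take $x=g+t/\sqrt k$ with $t\ge0$. Since $k\log x\le k\log g+gt\sqrt k$, the bound is at most $(q/p)^ke^{-t^2/2}$, where $q=q(g)$. Summing over nonempty sets,
\[
\Prob(D_g>t)\le(e^q-1)e^{-t^2/2}\le2qe^{-t^2/2}.
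\]
Integration gives $\E D_g^2\le4q$. For the last claim of (i), $ge^{(1-g^2)/2}\le\sqrt2e^{-g^2/4}$, and $4\sqrt2(p+1)e^{-4L}\le1$.

For (ii), $D_g$ is a $1$-Lipschitz function of $\veps$. By Gaussian isoperimetry \citep{Bor75}, $\Prob(D_g>t)=\tPhi(z)$ implies $\Prob(D_g>t+s)\le\tPhi(z+s)$ for $s\ge0$. For $t\ge0$ we have $z\ge a$, so $\tPhi(z+s)\le e^{-as}\tPhi(z)$. Integrating against $2t\,dt$ gives $\E(D_g-s)_+^2\le e^{-as}\E D_g^2$. Finally, $D_gI_{\{D_g\ge\Delta\}}\le2(D_g-\Delta/2)_+$.
\end{proof}

The next lemma is an oracle inequality of the usual kind \citep{BM01}. We need a version that tracks both the leading constant and the remainder.

\begin{lemma}\label{lem:oracle}
For $1\le g<\gamma_0$,
\[
\sqrt{R_0(\mu)}\le\left(1+\frac{4g}{\gamma_0-g}\right)\sqrt Q+\frac{2\gamma_0}{\gamma_0-g}\sqrt{\E D_g^2}.
\]
\end{lemma}

\begin{proof}
Let $S$ attain $Q$. Put $\nu=P_S\mu$, $\hat\mu=P_{\hat S}y$, $W=\|P_{S\cup\hat S}\,\veps\|$ and $k=|S|+|\hat S|$. Optimality gives
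\begin{equation}\label{eq:basic}
\gamma_0^2(|\hat S|-|S|)\le\|y-\nu\|^2-\|y-\hat\mu\|^2 .
\end{equation}
The right side is at most $\|P_{S\cup\hat S}(y-\nu)\|^2\le(W+\|\mu-\nu\|)^2$. Therefore
\[
\gamma_0\sqrt k\le W+\|\mu-\nu\|+\gamma_0\sqrt{2|S|}\le W+2\sqrt Q .
\]
Since also $W\le g\sqrt k+D_g$, we get $(\gamma_0-g)W\le2g\sqrt Q+\gamma_0D_g$. Expanding the squares in \eqref{eq:basic} gives
\[
\|\hat\mu-\mu\|^2\le Q+2\veps'(\hat\mu-\nu)\le Q+2W\left(\|\hat\mu-\mu\|+\sqrt Q\right).
\]
Hence $\|\hat\mu-\mu\|\le\sqrt Q+2W$. Insert the bound on $W$ and take $L^2$ norms.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $1\le g<\gamma_0$ with $q(g)\le1$. Put $\Delta=\gamma_0-g$ and $\zeta=4q(g)\gamma_0^2/\Delta^2$. Then
\[
R_0(0)\le(\gamma_0/\Delta)^2\,\E\left[D_g^2I_{\{D_g\ge\Delta\}}\right].
\]
For each nonempty $S$, a dense set of unit vectors $v$ in the span of $X_S$ satisfies
\[
\limsup_{t\to\infty}R_0(tv)\le|S|+\zeta .
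\]
\end{lemma}

\begin{proof}
At $\mu=0$ the loss is $W^2$, where $W=\|P_{\hat S}\veps\|$. Comparison with the empty model gives $W\ge\gamma_0|\hat S|^{1/2}$. So $D_g\ge W\Delta/\gamma_0$, which is at least $\Delta$ unless $\hat S$ is empty. This proves the first claim.

For the second, we may assume that $X_S$ has independent columns. Choose $v$ so that any span of columns containing $v$ contains all of $X_S$. This excludes finitely many proper subspaces. At $\mu=tv$, comparison with $S$ bounds the squared residual by $\|\veps\|^2+\gamma_0^2|S|$. So the loss has an integrable bound free of $t$. Also, for each fixed $\veps$ and all large $t$, the span of $X_{\hat S}$ must contain $v$, and hence $X_S$.

The loss then equals $\|P_S\veps\|^2+W^2$, where now $W=\|(P_{\hat S}-P_S)\veps\|$. The columns in $\hat S$ are independent, so the range of $P_{\hat S}-P_S$ is spanned by $k=|\hat S|-|S|$ columns of $(I-P_S)X$. Comparison with $S$ gives $W\ge\gamma_0\sqrt k$. As before, $W\le\gamma_0\tilde D_g/\Delta$, where $\tilde D_g$ is defined from the matrix $(I-P_S)X$. The reverse Fatou lemma and Lemma \ref{lem:tail}(i) finish the proof.
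\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
By enlarging $C_\delta$, we may assume that $\gamma_0$ is large. Set
\[
\kappa=\frac{\delta}{2+\delta},\qquad a=\frac{\sqrt\kappa\,\gamma_0}{2},\qquad\Delta=\frac{12\log\gamma_0}{a},\qquad g=\gamma_0-\Delta .
\]
Then $g^2=\gamma_0^2-O_\delta(\log\gamma_0)$. Since $\log p\le(1-\kappa)\gamma_0^2/2$, we have $q(g)\le\exp\{-\kappa\gamma_0^2/2+O_\delta(\log\gamma_0)\}$. Thus $2q(g)\le\tPhi(a)$ and $\zeta\le\gamma_0^{-2}$. Let $\rho$ be the supremum in the theorem. It suffices to show that $\rho(1+\zeta)>g^2$. Suppose not.

Let $\hat\mu(y)=X\hat\beta_h$ and $u(y)=y-\hat\mu(y)$. Since $2X'u(y)$ is a subgradient of $h$ at $\hat\beta_h$,
\[
\langle u(y)-u(z),\ \hat\mu(y)-\hat\mu(z)\rangle\ge0\qquad\text{for all }y,z .
\]
Fix $z$, take $S$ and $v$ as in Lemma \ref{lem:ends}, and put $w_t=\hat\mu(tv+\veps)-tv$. Then $\limsup_t\E\|w_t\|^2\le\rho(|S|+\zeta)\le g^2|S|$, and
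\[
\langle\veps-w_t-u(z),\ tv+w_t-\hat\mu(z)\rangle\ge0 .
\]
Take expectations, divide by $t$, and let $t\to\infty$. This gives $v'u(z)\le g\sqrt{|S|}$. The vectors $v$ are dense, so $\|P_Su(z)\|\le g\sqrt{|S|}$ for all $S$ and $z$.

Now let $\mu=0$. For each $S$,
\[
\|\hat\mu(\veps)\|\ge\|P_S(\veps-u(\veps))\|\ge\|P_S\veps\|-g\sqrt{|S|}.
\]
Hence $R(0,\hat\beta_h)\ge\E D_g^2>0$. By Lemmas \ref{lem:ends} and \ref{lem:tail}(ii),
\[
\rho\ge\frac{\E D_g^2}{R_0(0)}\ge\frac{\Delta^2e^{a\Delta/2}}{4\gamma_0^2}=\frac{\Delta^2\gamma_0^4}{4}>\gamma_0^2 ,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(b)]
For fixed $\theta\in(0,\pi/2)$, the unit sphere in $\R^n$ can be covered by $(\sin\theta)^{-n+o(n)}$ caps of angular radius $\theta$ \citep{Wyn67}. Choose $\alpha=\cos^2\theta$ so small that $-(1-\delta/4)\log(1-\alpha)<\alpha$. Let $n=\lceil(2-\delta/2)\alpha^{-1}\log p\rceil$. For large $p$, a covering by $p$ caps exists, and we take their centers as columns. Every $r\in\R^n$ then has $(x_j'r)^2\ge\alpha\|r\|^2$ for some $j$.

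Let $r$ be the $l_0$ residual. Adding column $j$ lowers the squared error by at least $(x_j'r)^2$, so
\[
\|r\|^2\le\gamma_0^2/\alpha\le\tau n,\qquad\tau=\frac{2-\delta}{2-\delta/2}<1 .
\]
The error of the fit is $\veps-r$, so $R_0(\mu)\ge(1-\sqrt\tau)^2n$ for every $\mu$. With $\gamma_1=0$ we have $R_1(\mu)=n$.
\end{proof}

\subsection{Bounds for the $l_1$ risk}

In this subsection $\gamma=\gamma_1>0$ and $\hat\mu(y)$ is the Lasso fit. By the optimality conditions, the residual $u(y)=y-\hat\mu(y)$ is the projection of $y$ onto $K=\{u:\|X'u\|_\infty\le\gamma\}$; see \citet{TT12}. In particular, $u$ is monotone and $\hat\mu$ is $1$-Lipschitz. Define
\[
\bar\mu=\E\hat\mu,\qquad B=\|\bar\mu-\mu\|,\qquad V=\E\|\hat\mu-\bar\mu\|^2,\qquad d=\E\,\veps'\hat\mu .
\]
Then $R_1=B^2+V$, and $d$ is the degrees of freedom.

\begin{lemma}\label{lem:small}
For every $\mu$, we have $R_1(\mu)\ge R_1(0)\ge r_1(0;\gamma)$ and $\min\{1,\|\mu\|^2\}\le8R_1(\mu)$.
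\end{lemma}

\begin{proof}
The first claim follows from
\[
\|\hat\mu(y)-\mu\|=\|\veps-u(y)\|\ge\operatorname{dist}(\veps,K)\ge(|x_1'\veps|-\gamma)_+ ,
\]
where the first inequality is an equality at $\mu=0$. For $\mu\ne0$, put $v=\mu/\|\mu\|$ and $s=\min\{1,\|\mu\|\}$. By monotonicity of $u$, a change of measure and Cauchy--Schwarz,
\[
\sqrt{R_1(\mu)}\ge\E\,v'u(\mu+\veps)\ge\E\,v'u(sv+\veps)
=s-\E\left[v'\hat\mu(\veps)\,e^{sv'\veps-s^2/2}\right]\ge s-\sqrt{eR_1(0)} .
\]
The second claim follows because $(1+\sqrt e)^2<8$.
\end{proof}

The next lemma combines two published identities. The first is the second order Stein formula \citep[Theorem 2.1]{BZ21}. For a Lipschitz map $w:\R^n\to\R^n$ with Jacobian $J$, evaluated at $y=\mu+\veps$,
\begin{equation}\label{eq:stein}
\E(\veps'w-\operatorname{div}w)^2=\E\|w\|^2+\E\tr(J^2).
\end{equation}
The second concerns determinantal sampling \citep[Lemma 5]{DKM20}. Draw a set $T$ of columns of a matrix $A$ with probability proportional to $\det(A_T'A_T)$, where the empty set has weight one. The projection onto their span satisfies
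\begin{equation}\label{eq:dpp}
\E P_T=A(I+A'A)^{-1}A'=I-(I+AA')^{-1}.
\end{equation}

\begin{lemma}\label{lem:sparse}
For every design, every $\mu$ and every $\gamma_0$,
\[
Q\le2R_1+8d+\gamma_0^2\min\{V,p\},\qquad0\le d\le\min\{p,\ 1+64LR_1\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: generic weights.} Replace the penalty by $2\sum_j\omega_j|b_j|$, with all $\omega_j>0$. The residual is now the projection onto $\{u:|x_j'u|\le\omega_j\text{ for all }j\}$. As all $\omega_j\to\gamma$, this set lies between $(1-o(1))K$ and $(1+o(1))K$, so the fits converge pointwise. They are bounded by $\|y\|$, so $R_1$, $V$ and $d$ converge. Since $Q$ does not involve $\omega$, it suffices to treat a dense set of weights.

Suppose that $|x_j'u|=\omega_j$ for all $j$ in a linearly dependent set of columns. A fixed relation $\sum c_jx_j=0$ among them gives $\sum\pm c_j\omega_j=0$. Choose $\omega$ outside these finitely many hyperplanes. Then the tight constraints always have independent columns, so the solution $\hat\beta(y)$ is unique. On its support $S$ it is
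\[
\hat\beta_S=(X_S'X_S)^{-1}\left(X_S'y-(\omega_j\operatorname{sign}\hat\beta_j)_{j\in S}\right).
\]
So $\hat\beta$ is affine on each of finitely many closed polyhedra that cover $\R^n$, and it is therefore Lipschitz. For almost every $y$, the set $S$ is locally constant and $\hat\mu$ has Jacobian $P_S$. By Stein's lemma, $d=\E|S|\le p$.

\emph{Step 2: degrees of freedom.} The vector $\hat\mu-\mu$ lies in the span of $X_S$ and $\mu$. Apply Lemma \ref{lem:tail}(i) with $\mu$ as an added column. Cauchy--Schwarz gives
\[
d=\E\,\veps'(\hat\mu-\mu)\le\sqrt{R_1}\left(g_*\sqrt{d+1}+1\right).
\]
If $d\ge1$, the right side is at most $2g_*\sqrt{R_1d}$, so $d\le64LR_1$.

\emph{Step 3: a lower bound for the variance.} Let $A$ have columns $a_j=\hat\beta_jx_j/2$ for $j\in S$, and put
\[
M=(I+AA')^{-1},\qquad H=I-M,\qquad N=(I+A'A)^{-1}.
\]
When $S$ is empty, $H=0$. We claim that
\begin{equation}\label{eq:key}
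\E\tr H\le V .
\end{equation}
Since $AA'=\frac14\sum_{j=1}^p\hat\beta_j^2x_jx_j'$, the matrix $H$ is a smooth function of $\hat\beta$. Its partial derivatives $\frac12\hat\beta_jMx_jx_j'M$ are bounded, because $\|MA\|\le1/2$. So $H$ is Lipschitz in $y$.

Let $e_1,\dots,e_n$ be the standard basis, and let $J_i$ be the Jacobian of $w_i=He_i$. For $j\in S$ put $z_j=(2/\hat\beta_j)\nabla_y\hat\beta_j$. By Step 1, $z_j'a_k=I_{\{j=k\}}$. The chain rule gives, almost everywhere,
\[
J_i=\sum_{j\in S}(a_j'Me_i)\,Ma_jz_j' .
\]
From $MA=AN$ we get $z_j'Ma_k=N_{jk}$ and $A'M^2A=N-N^2$. Writing $\circ$ for the entrywise product,
\[
\sum_i\tr(J_i^2)=\sum_{j,k\in S}(a_j'M^2a_k)\,N_{jk}^2=\tr\left[(N\circ N)(N-N^2)\right].
\]
As $0\preceq N\preceq I$, the Schur product theorem gives $N\circ N\preceq N\circ I\preceq I$. The matrices $H$ and $I-N$ have the same nonzero eigenvalues. Therefore
\[
\sum_i\tr(J_i^2)\le\tr(N-N^2)=\tr(H-H^2).
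\]
Let $\xi_i=\veps'w_i-\operatorname{div}w_i$. Since $\sum_i\|w_i\|^2=\tr H^2$, formula \eqref{eq:stein} yields $\E\|\xi\|^2\le\E\tr H$. On the other hand, Gaussian integration by parts gives
\[
\E\,\xi'(\hat\mu-\bar\mu)=\sum_i\E\,w_i'\nabla\hat\mu_i=\E\tr(HP_S)=\E\tr H .
\]
By Cauchy--Schwarz, $(\E\tr H)^2\le V\,\E\tr H$, which proves \eqref{eq:key}.

\emph{Step 4: thinning the support.} Given $y$, draw $T\subset S$ as in \eqref{eq:dpp}, so that $\E[P_T\mid y]=H$. Taking traces gives $\E|T|=\E\tr H\le\min\{V,p\}$. Since $\hat\mu=2A\mathbf 1$,
\[
\E\left[\|\hat\mu-P_T\hat\mu\|^2\mid y\right]=4\cdot\mathbf 1'A'MA\mathbf 1=4\cdot\mathbf 1'(I-N)\mathbf 1\le4|S| .
\]
Now take expectations in $Q\le2\|\hat\mu-\mu\|^2+2\|\hat\mu-P_T\hat\mu\|^2+\gamma_0^2|T|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}(a)]
Write $\Gamma=p\gamma^2/(p+\gamma^2)$. It suffices to take $\eta\le1/2$ and to prove the bound with $1+C\eta$ in place of $1+\eta$. Set
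\[
g^2=(1+\eta)\gamma^2+\Lambda L,\qquad\gamma_0=(1+\eta)g,
\]
where $\Lambda\ge16/\eta^2$, so that $g_*\le\eta\gamma_0$. By \eqref{eq:null}, $r_1(0;\gamma)\ge cg^{-3}e^{-\gamma^2/2}$. With a constant that does not involve $\Lambda$,
\[
g^3q(g)\le C_\eta\,p\,e^{-g^2/(2+2\eta)}\le C_\eta\,e^{-\Lambda/3}e^{-\gamma^2/2}.
\]
Fix $\Lambda=\Lambda(\eta)$ so large that $4q(g)\le r_1(0;\gamma)$. Lemmas \ref{lem:tail} and \ref{lem:small} then give $\E D_g^2\le R_1$ for every $\mu$.

If $R_1<1/8$, Lemma \ref{lem:small} gives $Q\le\|\mu\|^2\le8R_1$. Lemma \ref{lem:oracle} with this $g$ gives $R_0\le C_\eta R_1$.

Suppose now that $R_1\ge1/8$. Lemma \ref{lem:oracle} with $g_*$ gives $\sqrt{R_0}\le(1+8\eta)\sqrt Q+4$, and so $R_0\le(1+C\eta)Q+C_\eta R_1$. It remains to show that
\begin{equation}\label{eq:goal}
Q\le\left[(1+C\eta)\Gamma+C_\eta L\right]R_1 .
\end{equation}
Lemma \ref{lem:sparse} gives $d\le72LR_1$ and
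\[
Q\le(1+\eta)^3\gamma^2\min\{V,p\}+C_\eta LR_1 .
\]
There are three cases.

\emph{Case 1: $\gamma^2\le\eta p$.} Then $\gamma^2\le(1+\eta)\Gamma$ and $V\le R_1$, so \eqref{eq:goal} holds.

\emph{Case 2: $B\ge(1-\eta)\gamma$.} Then $\gamma^2\min\{V,p\}\le\Gamma(V+\gamma^2)\le(1-\eta)^{-2}\Gamma R_1$, so \eqref{eq:goal} holds.

\emph{Case 3: $\gamma^2>\eta p$ and $B<(1-\eta)\gamma$.} The optimality conditions and the unit column lengths give $\hat\mu'u=\gamma\|\hat\beta\|_1\ge\gamma\|\hat\mu\|$. Taking expectations,
\[
\gamma\|\bar\mu\|\le\E\,\hat\mu'u=\bar\mu'(\mu-\bar\mu)+d-V\le B\|\bar\mu\|+d .
\]
So $\|\bar\mu\|^2\le d^2/(\eta\gamma)^2\le d/\eta^3$, where we used $d\le p$. Therefore $Q\le\|\mu\|^2\le2B^2+2\|\bar\mu\|^2\le C_\eta LR_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}(b)]
In $\R^p$ take
\[
x_1=e_1,\qquad x_j=e_1\cos\theta+e_j\sin\theta\quad(2\le j\le p).
\]
The vector $u^*=\gamma(1,\tan\frac\theta2,\dots,\tan\frac\theta2)'$ has $x_j'u^*=\gamma$ for all $j$. If all $\beta_j\ge0$, the optimality conditions give $\hat\mu(\mu+u^*)=\mu$. The Lipschitz property then gives $R_1(\mu)\le\E\|\veps-u^*\|^2=p+\|u^*\|^2$.

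Any fixed $u$ with $|u_1|<\gamma$ lies in $K$ for small $\theta$. Since $\operatorname{dist}(\veps,K)\le\|\veps\|$, it follows that $\limsup_{\theta\to0}R_1(0)\le r_1(0;\gamma)$. Fix $\theta>0$ so small that
\begin{equation}\label{eq:lassoup}
R_1(0)\le2r_1(0;\gamma),\qquad R_1(X\beta)\le p+\gamma^2+1\quad\text{whenever all }\beta_j\ge0 .
\end{equation}
Let $G=\max\{\gamma^2,2\log p\}$. Below, $o(1)$ refers to $p\to\infty$ and is uniform in $\gamma$ and $\gamma_0$.

\emph{Case 1: $\gamma_0^2\le(1-\eta)G$.} At $\mu=0$ the $l_0$ loss is at least $\|P_S\veps\|^2-\gamma_0^2|S|$ for every $S$. Use $S=\{1\}$, and then $S=\{1\}\cup\{j:|\veps_j|>\gamma_0\}$. With $\psi(x)=\E(Z^2-x^2)_+$, we obtain
\[
R_0(0)\ge\max\left\{\psi(\gamma_0),\ (p-1)\psi(\gamma_0)-\gamma_0^2\right\}.
\]
The function $\psi$ decreases, and $\log\psi(x)\sim-x^2/2$. If $G=\gamma^2$, use the first term with \eqref{eq:null} and \eqref{eq:lassoup}. If $G=2\log p$, use the second term with $R_1(0)\le2$. Either way, $R_0(0)/R_1(0)\ge e^{(\eta/2-o(1))G}\ge G$.

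\emph{Case 2: $\gamma_0^2>(1-\eta)G$.} Let $b=(1-\eta)\gamma_0$ and $\mu_t=te_1+b\sum_{j\ge2}e_j$. Its coefficients are nonnegative for large $t$. The squared $l_0$ residual is at most $p\gamma_0^2$. So for fixed $\veps$ and large $t$, the selected span contains $e_1$, which forces $1\in\hat S$. The fit in coordinates $2,\dots,p$ is then hard thresholding. By Fatou's lemma,
\[
\liminf_{t\to\infty}R_0(\mu_t)\ge(p-1)b^2\,\Prob(|b+Z|<\gamma_0)\ge(1-o(1))(1-\eta)^3pG .
\]

With \eqref{eq:lassoup}, the two cases give $\rho_{0/1}\ge(1-o(1))(1-\eta)^3pG/(p+\gamma^2)$. Finally, $pG/(p+\gamma^2)$ is at least $\Gamma$, and it is at least $2p\log p/(p+2\log p)$. Replacing $\eta$ by $\eta/4$ completes the proof.
\end{proof}

\subsection{Orthogonal designs}

When $X'X=I$, both risks are sums over coordinates. A ratio of sums is at most the largest ratio of their terms, with equality when all the $\beta_j$ agree. So we may take $p=1$ and $\beta=b\ge0$.

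We use some standard facts about thresholding \citep{DJ94}. Differentiation gives $\partial_br_1(b;\gamma)=2b\,\Prob(|b+Z|\le\gamma)$. So $r_1$ increases in $b$ to its limit $1+\gamma^2$, and $r_1(b;\gamma)\le r_1(0;\gamma)+b^2$. Also $r_0(b;\gamma)\to1$ as $b\to\infty$. If $\gamma\ge1$ and $0\le b\le\gamma$, then $\Prob(|b+Z|\le\gamma)\ge1/3$, so both risks are at least $b^2/3$.

\begin{proof}[Proof of \eqref{eq:o1}]
Let $g$ solve $r_1(0;g)=(1+g^2)\,r_0(0;\gamma_0)$. The left side decreases in $g$ from one to zero, so there is exactly one solution. For any $\gamma_1$, the ratio $r_1/r_0$ reaches $1+g^2$: take $b=0$ if $\gamma_1\le g$, and $b\to\infty$ otherwise. We show that $\gamma_1=g$ attains this value when $\gamma_0$ is large.

The function $\Psi(t)=\int_t^\infty z^2\phi(z)\,dz$ is convex for $t\ge\sqrt2$. So for $b\le2$,
\[
r_0(b)\ge\Psi(\gamma_0-b)+\Psi(\gamma_0+b)+b^2/3\ge r_0(0)+b^2/3 ,
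\]
and the ratio is at most $\max\{1+g^2,3\}=1+g^2$. For $b\ge2$ it suffices to check that $r_0(b)\ge1$. If $b\le\gamma_0$, then $r_0(b)\ge4/3$. If $b\ge\gamma_0$, then
\[
r_0(b)-1=\int_0^{\gamma_0}y\,\phi(y+b)\left[(2b-y)e^{2by}-(2b+y)\right]dy\ge0,
\]
since $e^{2by}\ge1+2by$ makes the bracket at least $2y(b^2-1)$.

Hence $\rho_{1/0}=1+g^2$. By \eqref{eq:null}, $g\sim\gamma_0$ and $e^{(\gamma_0^2-g^2)/2}\sim\gamma_0^6/2$, which gives \eqref{eq:o1}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:o2}]
Let $\gamma=\gamma_1$ be large, and put
\[
\ell=\frac{\log\log\gamma}{\log\gamma},\qquad\Delta=\frac{4\log\gamma}{\gamma},\qquad s_*=\frac{\gamma\ell}{4}.
\]
Then $e^{-\gamma\Delta/2}=\gamma^{-2}$ and $e^{s_*\Delta}=\log\gamma$. An estimate $\hat b$ has risk $b^2+\E\,\hat b(\hat b-2b)$. Separating positive and negative observations gives $r_0(b;\gamma_0)-r_1(b;\gamma)=f(b)+f(-b)$, where
\[
f(b)=F(b)+2b\,m_1(\gamma-b)-m_2(\gamma-b),\qquad F(b)=\int_{\gamma_0}^\infty y(y-2b)\phi(y-b)\,dy .
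\]
Expand $y(y-2b)$ about $\gamma_0$ and use $m_2(t)+t\,m_1(t)=\tPhi(t)$. This gives
\begin{equation}\label{eq:F}
F(b)=\left[\gamma_0(\gamma_0-2b)+2\right]\tPhi(\gamma_0-b)-m_2(\gamma_0-b).
\end{equation}

\emph{Upper bound.} Take $\gamma_0=\gamma+\Delta$. By \eqref{eq:F}, $f(-b)\le F(-b)\le3\gamma_0\phi(\gamma)$ for all $b\ge0$. We treat five ranges of $b$.
\begin{enumerate}
\item Let $b\le\gamma^{-2}$. Then $F(\pm b)\le(1+o(1))\phi(\gamma)\gamma^{-3}$. The other terms of $f(\pm b)$ sum to $-(2+o(1))\phi(\gamma)\gamma^{-3}$. So $r_0\le r_1$.
\item Let $\gamma^{-2}\le b\le\gamma/2+s_*$. Then $f(b)\le C\gamma^2\phi(\gamma/2-s_*)$.
\item Let $b=\gamma/2+s$, with $s\ge s_*$ and $t=\gamma/2-s\ge1$. The bracket in \eqref{eq:F} is at most $-\gamma s$. Since $\tPhi(t+\Delta)\ge ce^{-t\Delta}\phi(t)/t$ and $m_1(t)\le\phi(t)/t^2$,
\[
f(b)\le\gamma\,t^{-2}\phi(t)\left(2-c\,s\,t\,e^{-t\Delta}\right).
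\]
The product $ste^{-t\Delta}$ is log-concave in $s$, so it is smallest at an endpoint. It is asymptotic to $\frac18\log\log\gamma$ at $s=s_*$, and to $\gamma/2$ at $t=1$. So $f(b)\le0$.
\item Let $\gamma-1\le b\le\gamma+\sqrt\gamma$. Then $F(b)\le-c\gamma^2$ and $2b\,m_1(\gamma-b)\le C\gamma^{3/2}$. So $f(b)\le0$.
\item Let $b\ge\gamma+\sqrt\gamma$. Then $r_0\le1+b^2\tPhi(b-\gamma_0)\le2\le\gamma^2/3\le r_1$.
\end{enumerate}
In ranges 2 to 4 we have $r_1\ge\gamma^{-4}/3$. Therefore
\[
\rho_{0/1}\le1+C\gamma^6\phi(\gamma/2-s_*).
\]

\emph{Lower bound.} Put $\Delta_1=\Delta-2/\gamma$. If $\gamma_0\le\gamma+\Delta_1$, then \eqref{eq:null} shows that the ratio at $b=0$ is at least $e^2/2-o(1)>2$.

Otherwise fix $\eta\in(0,1)$, and take $s=(1-\eta)s_*$, $b=\gamma/2+s$ and $t=\gamma/2-s$. For $y\ge\gamma$ we have $y(y-2b)\ge-2\gamma s$. So, uniformly in $\gamma_0\ge\gamma+\Delta_1$,
\[
F(b)\ge-2\gamma s\,\tPhi(t+\Delta_1)\ge-Cs\gamma^{-2}(\log\gamma)^{1-\eta}\phi(t)=-o\left(\phi(t)/\gamma\right).
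\]
Also $2b\,m_1(t)-m_2(t)\sim4\phi(t)/\gamma$. Since $F(-b)\ge0$, we have $f(-b)\ge-C\phi(\gamma)$. With $r_1\le1+\gamma^2$, we conclude that
\[
\rho_{0/1}\ge1+c\gamma^{-3}\phi\left(\gamma/2-(1-\eta)s_*\right).
\]

For $0\le x\le1$, we have $\frac12(\gamma/2-xs_*)^2=\frac{\gamma^2}{8}\left(1-x\ell+O(\ell^2)\right)$. Since $\eta$ is arbitrary, the two bounds give \eqref{eq:o2}. This completes the proof of Theorem \ref{thm:orth}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akaike(1974)]{Aka74}
Akaike, H. (1974). A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control} 19.

\bibitem[Bellec(2018)]{Bel18}
Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem[Bellec and Zhang(2021)]{BZ21}
Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49. arXiv:1811.04121.

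\bibitem[Birg\'e and Massart(2001)]{BM01}
Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

\bibitem[Birg\'e and Massart(2007)]{BM07}
Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138.

\bibitem[Borell(1975)]{Bor75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

\bibitem[Celentano and Montanari(2022)]{CM22}
Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

\bibitem[Dalalyan et~al.(2017)]{DHL17}
Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23.

\bibitem[Derezi\'nski et~al.(2020)]{DKM20}
Derezi\'nski, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. \emph{NeurIPS}. arXiv:2002.09073.

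\bibitem[Dhillon et~al.(2013)]{DFKU13}
Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. \emph{J. Mach. Learn. Res.} 14.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81.

\bibitem[Foster and George(1994)]{FG94}
Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22.

\bibitem[Hastie et~al.(2017)]{HTT17}
Hastie, T., Tibshirani, R. and Tibshirani, R. J. (2017). Extended comparisons of best subset selection, forward stepwise selection, and the lasso. arXiv:1707.08692.

\bibitem[Johnson et~al.(2015)]{J15}
Johnson, K. D., Lin, D., Ungar, L. H., Foster, D. P. and Stine, R. A. (2015). A risk ratio comparison of $l_0$ and $l_1$ penalized regression. arXiv:1510.06319.

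\bibitem[Kim et~al.(2026)]{Kim26}
Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

\bibitem[Mazumder et~al.(2017)]{MRD17}
Mazumder, R., Radchenko, P. and Dedieu, A. (2017). Subset selection with shrinkage: sparse linear modeling when the SNR is low. arXiv:1708.03288.

\bibitem[Natarajan(1995)]{Nat95}
Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.} 24.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58.

\bibitem[Tibshirani and Taylor(2012)]{TT12}
Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.} 40.

\bibitem[van~de Geer(2018)]{vdG18}
van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

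\bibitem[Wyner(1967)]{Wyn67}
Wyner, A. D. (1967). Random packings and coverings of the unit $n$-sphere. \emph{Bell System Tech. J.} 46.

\bibitem[Zhang et~al.(2017)]{ZWJ17}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.

\end{thebibliography}
\end{document}
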